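# Sharp thresholds for perfect refinement in overfitted $k$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ data points lie on separated $r$-dimensional manifolds. We determine, including the leading constant, how many clusters $k$-means needs in order never to mix two of the manifolds. The answer depends on how accurately the objective is minimized, and involves three different geometric constants. Exact solutions are governed by a weighted packing problem. We solve it in dimensions one and two, and show that in every dimension its density is within a factor $e$ of the sphere packing density. Constant-factor approximations are governed by Zador's quantization constant on curves, and by the sphere packing density itself in higher dimensions. The results for surfaces rest on a sharp inequality for planar matchings, with the hexagonal lattice as the extremal case.

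## 1 Introduction

Given $x_1,\dots,x_n\in\mathbb R^d$, the $k$-means problem with $L$ clusters is to minimize
$$\mathrm{cost}(\xi)=\sum_{i=1}^n\min_{\ell\in[L]}\|x_i-\xi_\ell\|^2,\qquad \xi\in(\mathbb R^d)^L .$$
Let $\mathrm{OPT}_L$ be the minimum. A solution is *$\kappa$-approximate* if its cost is at most $\kappa^2\,\mathrm{OPT}_L$. Each point is labeled by a nearest center. The labels are a *perfect refinement* of the true clusters if no estimated cluster meets two true ones.

Zhang and Amini [14] showed that every constant-factor approximation yields a perfect refinement of separated manifolds, once it is sufficiently overfitted. For compact $r$-dimensional manifolds, their Proposition S1 asks for $O(n^{r/2})$ clusters, which is informative only for curves. They leave the tightness of their bounds open.

We ask a finer question: *exactly which geometric quantity sets the required number of clusters, and how does it change with $\kappa$?* Let $V$ be the total volume of the manifolds and $\delta$ their separation. Put $\varepsilon=\kappa^2-1$. Under a mild regularity assumption, the worst-case thresholds are asymptotically as follows.

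| | $\kappa=1$ | fixed $\kappa>1$ |
|---|---|---|
| $r=1$ | $\Gamma^{2/3}n^{1/3}$ | $\Gamma'\sqrt{\varepsilon n/6}$ |
| $r=2$ | $(2\Gamma n/\sqrt3)^{1/2}$ | $\big(1-\frac{\sqrt3}{2\varepsilon\Gamma'}\big)n$, if this is at least $n/2$ |
| $r\ge3$ | $(W_r\Gamma)^{2/(r+2)}n^{r/(r+2)}$ | $n-\varepsilon^{-1}\big(\frac{n}{P_r\Gamma'}\big)^{2/r}$ |

Here $\Gamma$ and $\Gamma'$ are explicit and close to $V/\delta^r$, $P_r$ is the sphere packing constant, and $W_r$ is a weighted version of it. In particular, for $r\ge3$, an approximation guarantee alone does not ensure a perfect refinement until almost every point has its own cluster.

**Related work.** The reconstruction error of $k$-means on manifolds is studied in [1], and sufficient conditions for exact recovery by prototype methods are given in [10]. Closest to our analysis is the work of Graf, Luschgy and Pagès [6]. They compare the gain from inserting a center with the loss from deleting one, and bound the increments of the quantization error by $O(L^{-1-2/r})$. The exponent $r/(r+2)$ can be anticipated from their bound, and Lemma 2(c) below adapts their argument. That argument does not give leading constants.

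Our packing problem resembles the generalized Minkowski arrangements of L. Fejes Tóth (see [9]). Our constraint is weaker for unequal radii, so the known density bounds do not apply. The edge weights that we use in the plane are the dihedral angles in Rivin's characterization of ideal polyhedra [8]. The existence of near-perfect matchings in Delaunay triangulations, without length bounds, is due to Dillencourt [3].

## 2 Main results

Let $M_1,\dots,M_K\subset\mathbb R^d$, $K\ge2$, be disjoint, smooth, compact $r$-dimensional submanifolds, possibly with smooth boundary. Write $M=\bigcup_kM_k$ and $V=\mathrm{vol}(M)$. Two points on different $M_k$ form a *cross pair*, and $\delta$ is the smallest distance within a cross pair. A dataset is a multiset of points of $M$.

Fix a bounded sequence $\varepsilon_n=\kappa_n^2-1\ge0$. We say that $L$ *fails* if some dataset of size $n$ has a $\kappa_n$-approximate solution with $L$ centers whose labels are not a perfect refinement. Let $L_n$ be the largest $L$ that fails.

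**Assumption 1.** For all $x\in M$ and $0\le\rho'\le\rho\le\delta$,
$$\mathrm{vol}\{y\in M:\rho'\le\|y-x\|\le\rho\}\le \frac{V}{10}\cdot\frac{\rho-\rho'}{\delta}.$$

This says that the manifolds are large compared with their separation. For curves that are nearly straight at scale $\delta$, it asks for a total length of about $20\delta$ or more.

A mixed cluster keeps the other centers away from its points. To account for the lost volume, let $U(a,b;\rho_a,\rho_b)$ be the volume of
$$O(a,b;\rho_a,\rho_b)=\{y\in M:\|y-a\|>\rho_a,\ \|y-b\|>\rho_b\},$$
and define
$$\Gamma=\sup_{a,b}\frac{U\big(a,b;\frac{\|a-b\|}{\sqrt2},\frac{\|a-b\|}{\sqrt2}\big)}{\|a-b\|^r},\qquad
\Gamma'=\sup_{a,b,c}\frac{U(a,b;\|a-c\|,\|b-c\|)}{(2\|a-c\|^2+2\|b-c\|^2)^{r/2}}.$$
The suprema are over cross pairs $(a,b)$ and $c\in\mathbb R^d$. Considering a closest cross pair, and midpoints for $c$, we see that Assumption 1 gives
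$$0.8\,V/\delta^r\le\Gamma\le\Gamma'\le V/\delta^r. \tag{1}$$

### 2.1 Exact solutions

Call points $q_i\in\mathbb R^r$ with weights $w_i>0$ a *Ward packing* if
$$\|q_i-q_j\|^2\ge\frac12\Big(\frac1{w_i}+\frac1{w_j}\Big)\quad\text{for all }i\ne j. \tag{2}$$
Let $m_r(N)$ be the infimum of $\sum_iw_i$ over Ward packings of $N$ points in $[0,1]^r$. Define $W_r$ by
$$m_r(N)\sim N\,(N/W_r)^{2/r},\qquad N\to\infty.$$
Proposition 1 below shows that this constant exists.

**Theorem 1.** *Under Assumption 1, if $\varepsilon_n=o(n^{-r/(r+2)})$, and in particular for exact solutions,*
$$L_n\sim (W_r\Gamma)^{2/(r+2)}\,n^{r/(r+2)}.$$

### 2.2 Approximate solutions

Let $P_r$ be the largest asymptotic number of points per unit volume in a $1$-separated subset of $\mathbb R^r$. It is known that $P_1=1$, $P_2=2/\sqrt3$, $P_3=\sqrt2$ [7], $P_8=16$ [12] and $P_{24}=2^{24}$ [2]. By Zador's theorem [5, Theorem 6.2], the limit
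$$Z_r=\lim_{L\to\infty}L^{2/r}\min_{\xi\in(\mathbb R^r)^L}\int_{[0,1]^r}\min_\ell\|x-\xi_\ell\|^2dx$$
exists and is positive. One has $Z_1=1/12$ and $Z_2=5/(18\sqrt3)$.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) If $n^{-r/(r+2)}\ll\varepsilon_n\ll n^{2/r-1}$, then*
$$L_n\sim\Gamma'\,(2Z_r\varepsilon_nn)^{r/2}.$$

*(b) If $r\ge3$ and $\varepsilon_n\gg n^{2/r-1}$, or if $r=2$ and $\varepsilon_n\ge\sqrt3/\Gamma'$, then*
$$n-L_n\sim\frac1{\varepsilon_n}\Big(\frac n{P_r\Gamma'}\Big)^{2/r}.$$

### 2.3 Connection to sphere packing

With equal weights, (2) describes an ordinary sphere packing. Unequal weights gain at most a constant factor, and in dimensions one and two they gain nothing.

**Proposition 1.** *The constant $W_r$ exists, and*
$$P_r\le W_r\le(1+2/r)^{r/2}P_r<eP_r .$$
*Moreover, $W_1=1$ and $W_2=2/\sqrt3$.*

The planar cases of Proposition 1 and Theorem 2(b) both follow from the next inequality. General position means that no three points are collinear and no four are cocircular.

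**Theorem 3.** *Let $X\subset\mathbb R^2$ be a set of $N\ge3$ points in general position, with $N$ odd. Suppose that its convex hull has area $\mathcal A$ and side lengths $b_1,\dots,b_h$. Then $X$ contains $(N-1)/2$ disjoint pairs $\{x,y\}$ with*
$$\sum_{\{x,y\}}\|x-y\|^2\le\frac{\mathcal A}{\sqrt3}+\frac14\sum_{j=1}^hb_j^2 .$$

Equality holds for an equilateral triangle, and asymptotically for large pieces of the hexagonal lattice.

## 3 Discussion

**An example.** Concentric circles of radii $10$ and $11$ satisfy Assumption 1, with $129\le\Gamma\le\Gamma'\le132$. In the worst case, exact solutions need about $26\,n^{1/3}$ clusters. Solutions with up to twice the optimal cost need about $53\sqrt n$.

**The value of one more center.** Let $e_L(\mu)$ be the optimal mean squared error of a distribution $\mu$ on $[0,1]^r$. Merging two cells and using (3) below gives $e_L(\mu)-e_{L+1}(\mu)\le1/(2m_r(L+1))$. Distributions with $L+1$ atoms show that this is the supremum. On the unit square, the largest possible increment is therefore asymptotic to $1/(\sqrt3L^2)$. This is the sharp distribution-free form of the estimate in [6].

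**Matchings.** Add boundary points as in the proof of Lemma 4(b), and apply Theorem 3 and the Cauchy–Schwarz inequality. It follows that any even number $N$ of points in the unit square have a perfect matching of length at most $(12^{-1/4}+o(1))\sqrt N$. Supowit, Reingold and Plaisted [11] placed the worst-case constant between $12^{-1/4}\approx0.537$ and $0.707$, so their lower bound is the true value.

**What remains open.** We do not know whether $W_r=P_r$ for any $r\ge3$. Proposition 1 determines the constant of Theorem 1 in terms of $P_r$ up to a factor $1+2/r$. We also do not treat the transition windows $\varepsilon_n\asymp n^{-r/(r+2)}$ and $\varepsilon_n\asymp n^{2/r-1}$, apart from the planar range in Theorem 2(b). All thresholds here are worst-case, and samples from one fixed distribution may need far fewer clusters.

## 4 Proof of Theorem 1

For a multiset $S$ with mean $\bar x_S$, let
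$$\mathrm{cost}(S)=\sum_{x\in S}\|x-\bar x_S\|^2=\frac1{|S|}\sum_{\{x,y\}\subset S}\|x-y\|^2.$$
Then $\mathrm{OPT}_L$ is the least total cost of a partition into at most $L$ parts. We use Ward's merging formula [13],
$$\mathrm{cost}(S\cup T)-\mathrm{cost}(S)-\mathrm{cost}(T)=\frac{\|\bar x_S-\bar x_T\|^2}{1/|S|+1/|T|}. \tag{3}$$

The lemmas below are proved in Section 7. Call a map $\Phi$ *$t$-expanding* if $\|\Phi x-\Phi y\|\ge\min(\|x-y\|,t)$ for all $x,y$. It need not be continuous.

**Lemma 1.** *(a) If $A\subset M$ is compact and $v>\mathrm{vol}(A)$, then for some $t>0$ there is a $t$-expanding map from $A$ into a cube of volume $v$ in $\mathbb R^r$.*

*(b) If $O\subset M$ is open and $0<v<\mathrm{vol}(O)$, then for some $t>0$ there is a $t$-expanding map from such a cube into a compact subset of $O$.*

**Lemma 2.** *There is $C=C(M)$ such that, for every dataset of size $n$, every $L$ and every multiset $S$ in $M$:*

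*(a) $\mathrm{OPT}_L\le CnL^{-2/r}$.*

*(b) $\mathrm{dist}(\bar x_S,M)\le C\,\mathrm{cost}(S)/|S|$.*

*(c) $\mathrm{OPT}_L-\mathrm{OPT}_{L+1}\le CnL^{-1-2/r}$.*

**Lemma 3.** *Suppose that $S$ contains a cross pair. Let $G$ be the largest saving in cost from splitting $S$ in two, and let $G_x\le G$ be the saving from splitting off the single point $x$. Then some cross pair $a,b\in S$ satisfies*
$$\|a-b\|^2\le G+\tfrac12(G_a+G_b). \tag{4}$$
*In particular, $G\ge\delta^2/2$.*

Write $\nu_n=n^{r/(r+2)}$, so that $\nu_n^{1+2/r}=n$. By scaling, the least total weight of an $N$-point Ward packing in a cube of volume $v$ is
$$(1+o(1))\,N^{1+2/r}(W_rv)^{-2/r}. \tag{5}$$

### 4.1 Lower bound

Let $0<\beta<(W_r\Gamma)^{2/(r+2)}$. Choose a cross pair $a,b$, at distance $s$, and $v<U(a,b;s/\sqrt2,s/\sqrt2)$, such that $\beta^{1+2/r}<(W_rv/s^r)^{2/r}$.

Put $N=\lfloor\beta\nu_n\rfloor$ and take a Ward packing $(q_i,w_i)$ attaining (5). Lemma 1(b) sends the $q_i$ to points $y_i$ in a fixed compact subset of $O(a,b;s/\sqrt2,s/\sqrt2)$. Let $n_i=\lceil s^2w_i\rceil+T$. If the constant $T$ is large enough, then for all $i\neq j$ and $x\in\{a,b\}$,
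$$\frac{\|y_i-y_j\|^2}{1/n_i+1/n_j}>\frac{s^2}2,\qquad \frac{\|y_i-x\|^2}{1/n_i+1}>\frac{s^2}2. \tag{6}$$
The first inequality follows from (2) and $T>s^2/t^2$. The second holds because $\|y_i-x\|-s/\sqrt2$ is bounded below by a positive constant.

By the choice of $\beta$, we have $\sum_in_i\le(1-\gamma)n$ for some $\gamma>0$ and all large $n$. Place $n_i$ data points at $y_i$, one at $a$, one at $b$, and the surplus at $y_1$. This preserves (6).

There are $N+2$ locations. With $N+1$ centers, two of them share a nearest center. By (3) and (6), the optimal solution consists of the $y_i$ and $(a+b)/2$, and costs $s^2/2$. It gives $a$ and $b$ the same label. Hence $L_n\ge N+1$.

**Remark.** The same constant is attained by independent samples from a distribution depending on $n$. Give $a$ and $b$ probability $1/n$ each, and give $y_i$ probability at least $(1+\gamma/2)(n_i+\log^2n)/n$. By the Chernoff bound, every $y_i$ is drawn at least $n_i$ times with probability $1-o(1)$. The points $a,b$ are each drawn exactly once with probability tending to $e^{-2}$.

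### 4.2 Upper bound

Suppose that, along a subsequence, some $L\ge\beta\nu_n$ fails, where $\beta>0$. We show that $\beta\le(W_r\Gamma)^{2/(r+2)}$.

*Step 1: Two local moves.* Lemma 2(a) gives $\mathrm{OPT}_L=O(\nu_n)$, so the partition defined by the failing labels costs at most $\mathrm{OPT}_L+o(1)$. Let $S$ be a mixed cluster, and take $a,b,G,G_a,G_b$ from Lemma 3. The partition has exactly $L$ nonempty parts, since otherwise splitting $S$ would save at least $\delta^2/2$.

Let $c_i$ and $n_i$ be the means and sizes of the other $L-1$ clusters. We may merge two of them and split $S$. We may also move $a$ or $b$ into one of them. Neither move saves more than $o(1)$, so by (3), uniformly in $i\ne j$,
$$\frac{\|c_i-c_j\|^2}{1/n_i+1/n_j}\ge G-o(1),\qquad \|c_i-x\|^2\ge G_x-o(1)\quad(x=a,b). \tag{7}$$
Pass to a subsequence on which $a,b,G_a,G_b$ converge and $G$ converges in $[\delta^2/2,\infty]$. We use the same letters for the limits. With $\rho_a=\sqrt{G_a}$ and $\rho_b=\sqrt{G_b}$, set
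$$A_\eta=\{y\in M:\|y-a\|\ge\rho_a-2\eta,\ \|y-b\|\ge\rho_b-2\eta\}. \tag{8}$$
These sets are compact, and $\mathrm{vol}(A_\eta)\downarrow\mathrm{vol}(A_0)$ as $\eta\downarrow0$.

*Step 2: Moving the means onto $M$.* Fix $0<g<G$ and a small $\eta>0$. Call cluster $i$ *good* if $\mathrm{dist}(c_i,M)\le\eta/\sqrt{n_i}$.

For any fixed $T$, (7) shows that the means with $n_i<T$ are $\sqrt{2g/T}$-separated, so their number is bounded. By Lemma 2(b), a cluster with $n_i\ge T$ that is not good costs at least $\eta\sqrt T/C$. There are $O(\nu_n/\sqrt T)$ such clusters. As $T$ is arbitrary, only $o(\nu_n)$ clusters are not good.

Keep $N=\lfloor(\beta-\eta)\nu_n\rfloor$ good clusters, and let $y_i$ be a nearest point of $M$ to $c_i$. For large $n$, (7) gives $y_i\in A_\eta$ and
$$\|y_i-y_j\|^2\ge g'\Big(\frac1{n_i}+\frac1{n_j}\Big),\qquad g'=(\sqrt g-\sqrt2\,\eta)^2 .$$

Apply Lemma 1(a) with $v=\mathrm{vol}(A_\eta)+\eta$. The images of the $y_i$, with weights $n_i/(2g')+t^{-2}$, form a Ward packing of total weight at most $n/(2g')+o(n)$. Compare this with (5), and then let $\eta\downarrow0$ and $g\uparrow G$. We find that $G<\infty$ and
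$$\beta^{1+2/r}\le\Big(W_r\,\frac{\mathrm{vol}(A_0)}{(2G)^{r/2}}\Big)^{2/r}.$$

*Step 3: A two-point cluster is the worst case.* It remains to show that $\mathrm{vol}(A_0)/(2G)^{r/2}\le\Gamma$. If $G\ge\delta^2$, the left side is at most $2^{-1/2}V/\delta^r$, and (1) applies.

Otherwise, put $u=\|a-b\|^2/2$. Inequality (4) passes to the limit, so $\delta^2/2\le u\le G<\delta^2$. Write $G=(1+\tau)u$ with $0\le\tau\le1$. By (4) and $G_a,G_b\le G$,
$$G_a+G_b\ge2u(1-\tau),\qquad \min(G_a,G_b)\ge u(1-3\tau).$$
Consequently,
$$\sum_{x=a,b}(\sqrt u-\rho_x)_+\le\delta\sum_{x=a,b}(1-G_x/u)_+\le3\tau\delta .$$
Let $U=U(a,b;\sqrt u,\sqrt u)$. Assumption 1 gives $U\ge0.8V$ and
$$\mathrm{vol}(A_0)\le U+0.3\,\tau V\le(1+3\tau/8)\,U\le(1+\tau)^{r/2}U .$$
Thus $\mathrm{vol}(A_0)/(2G)^{r/2}\le U/(2u)^{r/2}\le\Gamma$. ∎

## 5 Proof of Theorem 2

An approximate solution can pay for a mixed cluster out of its slack $\varepsilon_n\mathrm{OPT}_L$. We therefore need the largest possible value of $\mathrm{OPT}_L$.

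**Lemma 4.** *Let $A\subset M$ be compact with $\mathrm{vol}(A)<v$, and let $n\to\infty$.*

*(a) If $L\to\infty$ and all but $o(L)$ data points lie in $A$, then*
$$\mathrm{OPT}_L\le(1+o(1))\,Z_rn(v/L)^{2/r}.$$

*(b) Suppose that $k=o(n)$, or that $r=2$ and $\limsup k/n<1/2$. If all but $o(n)$ data points lie in $A$, then*
$$\mathrm{OPT}_{n-k}\le(1+o(1))\,\tfrac k2(P_rv/n)^{2/r}.$$

*(c) Conversely, let $O\subset M$ be open with $\mathrm{vol}(O)>v>0$. A fixed compact subset of $O$ contains datasets satisfying the reverse of (a) whenever $L\to\infty$ and $L=o(n)$. It also contains datasets satisfying the reverse of (b) for all $k<n$.*

We treat both parts of Theorem 2 together. For $\theta\ge0.9\,\Gamma'$, let $L(\theta)$ be the integer part of
$$\theta(2Z_r\varepsilon_nn)^{r/2}\ \text{ in case (a)},\qquad n-\frac1{\varepsilon_n}\Big(\frac n{P_r\theta}\Big)^{2/r}\ \text{ in case (b)}.$$
In case (a), $\nu_n\ll L(\theta)\ll n$. In case (b), $k=n-L(\theta)$ tends to infinity. It is $o(n)$ if $r\ge3$, and $k/n\le\Gamma'/(2\theta)+o(1)$ if $r=2$. In all cases,
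$$nL(\theta)^{-1-2/r}\to0. \tag{9}$$
At $L=L(\theta)$, the relevant bound of Lemma 4, multiplied by $\varepsilon_n$, equals
$$\tfrac12(v/\theta)^{2/r}+o(1). \tag{10}$$
It suffices to prove two claims for large $n$: no $L\ge L(\theta)$ fails if $\theta>\Gamma'$, and $L(\theta)$ fails if $\theta<\Gamma'$.

### 5.1 Upper bound

Let $\theta>\Gamma'$, and suppose that some $L\ge L(\theta)$ fails along a subsequence. The failing solution $\xi$ assigns a cross pair $a,b$ to a common center $c$. Put $\rho_a=\|a-c\|$, $\rho_b=\|b-c\|$ and $D=2\rho_a^2+2\rho_b^2$. Adding centers at $a$ and $b$ shows that
$$(1+\varepsilon_n)\mathrm{OPT}_L\ge\mathrm{cost}(\xi)\ge\mathrm{OPT}_{L+2}+D/2 .$$
By Lemma 2(c) and (9),
$$D/2\le\varepsilon_n\mathrm{OPT}_{L(\theta)}+o(1). \tag{11}$$
Lemma 4 with $A=M$ shows that $D$ is bounded. Pass to a subsequence on which $a,b,c$ converge, and define $A_\eta$ by (8) using the limits.

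No center lies in the open balls $B(a,\rho_a)$ and $B(b,\rho_b)$. So, for large $n$, each data point outside $A_\eta$ contributes at least $\eta^2$ to $\mathrm{cost}(\xi)$. By Lemma 2(a) and (9), that cost is $o(L(\theta))$. Hence only $o(L(\theta))$ points lie outside $A_\eta$, and Lemma 4 applies with $A=A_\eta$. Combining (10) and (11), and letting $\eta\downarrow0$, gives
$$\theta\le\mathrm{vol}(A_0)/D^{r/2}.$$

If $\rho_a,\rho_b\le\delta$, Assumption 1 gives $\mathrm{vol}(A_0)=U(a,b;\rho_a,\rho_b)$, so the right side is at most $\Gamma'$. Otherwise $D\ge2\delta^2$, and the same conclusion follows from (1). This contradicts $\theta>\Gamma'$.

### 5.2 Lower bound

Let $\theta<\Gamma'$ and $L=L(\theta)$. Choose $a,b,c$ and $v<U(a,b;\rho_a,\rho_b)$ with $\theta D^{r/2}<v$, where $\rho_a,\rho_b,D$ are as above. By Lemma 4(c) and (10), a fixed compact set $O'\subset O(a,b;\rho_a,\rho_b)$ contains datasets $X'$ of size $n-2$ with
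$$\liminf_n\ \varepsilon_n\mathrm{OPT}_L(X')>D/2 .$$
Let $X=X'\cup\{a,b\}$.

Choose $\gamma>0$ such that the closed $\gamma$-neighborhood of $O'$ in $\mathbb R^d$ misses both closed balls. Fix a $\gamma$-net of $O'$, with $m$ points. Take an optimal solution for $X'$ with $L-m-1$ centers, add the net, and discard the centers that serve no point of $X'$. Every remaining center is within $\gamma$ of $O'$. Add $c$, and pad with points of $O'$ to obtain $L$ centers.

The nearest center to both $a$ and $b$ is $c$. By Lemma 2(c) and (9), the cost on $X$ is at most
$$\mathrm{OPT}_{L-m-1}(X')+D/2\le\mathrm{OPT}_L(X')+D/2+o(1)\le(1+\varepsilon_n)\mathrm{OPT}_L(X)$$
for large $n$. Thus $L$ fails. ∎

## 6 Remaining proofs

*Proof of Theorem 3.* For a pair $e=\{x,y\}\subset X$, let $\alpha_+$ and $\alpha_-$ be the largest angles $\angle xzy$ over points $z\in X$ on the two sides of the line $xy$. An empty side contributes $0$. Put
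$$\lambda_X(e)=(\pi-\alpha_+-\alpha_-)_+ .$$
By the empty-circle criterion, $\lambda_X(e)>0$ exactly when $e$ is an edge of the Delaunay triangulation of $X$. In that case, $\alpha_\pm$ are the angles opposite $e$ in the adjacent triangles. Writing $\theta_{T,e}$ for the angle of a triangle $T$ opposite $e$, we have
$$\lambda_X(e)=\sum_{T\ni e}\Big(\frac\pi2-\theta_{T,e}\Big)+\frac\pi2\,1\{e\text{ is a hull edge}\}. \tag{12}$$

We first check three properties of these weights.

1. Their total is $\pi(\#\text{edges}-\#\text{triangles})=\pi(N-1)$, by Euler's formula.
2. Deleting points can only decrease $\alpha_\pm$. So for $B\subset X$ with $|B|\ge3$, the same count gives
$$\sum_{e\subset B}\lambda_X(e)\le\sum_{e\subset B}\lambda_B(e)=\pi(|B|-1).$$
3. In (12), the two edges of $T$ at a vertex $x$ together contribute the angle of $T$ at $x$. Hence $\sum_{e\ni x}\lambda_X(e)$ equals $2\pi$ at an interior vertex and is less than $2\pi$ at a hull vertex.

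Edmonds' theorem [4] states that a nonnegative edge vector is a convex combination of matchings if its sum at each vertex is at most $1$ and its sum inside each odd set $B$ is at most $(|B|-1)/2$. Thus $\lambda_X/(2\pi)$ is the mean of a random matching. By property 1, its expected size is $(N-1)/2$. This is the largest possible size, so it is attained almost surely.

We now bound the expected cost. In a triangle with area $|T|$ and angles $\theta_1,\theta_2,\theta_3$, the side opposite $\theta_3$ has squared length $2|T|(\cot\theta_1+\cot\theta_2)$. Therefore, with $|e|$ the length of $e$,
$$\sum_{e\subset T}\Big(\frac\pi2-\theta_{T,e}\Big)|e|^2=2|T|\sum_{i=1}^3\theta_i\cot\theta_i\le\frac{2\pi}{\sqrt3}|T| .$$
The last step is Jensen's inequality, since $(\theta\cot\theta)''=2(\theta\cot\theta-1)/\sin^2\theta<0$ on $(0,\pi)$. Summing over triangles and using (12),
$$\sum_e\frac{\lambda_X(e)}{2\pi}|e|^2\le\frac{\mathcal A}{\sqrt3}+\frac14\sum_jb_j^2 .$$
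Some matching in the support costs no more than this mean. ∎

We will use the following consequence.

**Corollary 1.** *Fix a square of area less than $v$. Any $N$ points in it, repetitions allowed, contain $N/2-O(1)$ disjoint pairs with total squared length at most $v/\sqrt3$.*

*Proof.* Surround the square by a strictly convex curve enclosing area less than $v$. Inscribe a polygon containing the square in its interior, with sides so short that $\mathcal A/\sqrt3+\frac14\sum b_j^2<v/\sqrt3$. Its number of vertices $m$ can be taken bounded, with $N+m$ odd. Add these vertices to the points, perturb into general position, and apply Theorem 3. Discard the pairs that use an added vertex, and let the perturbation tend to zero. ∎

*Proof of Proposition 1.* A sphere packing with equal weights gives $m_r(N)\le(1+o(1))N(N/P_r)^{2/r}$.

Conversely, order the weights of a Ward packing increasingly. The first $i$ points are $w_i^{-1/2}$-separated, so $w_i\ge(1-o(1))(i/P_r)^{2/r}$ as $i\to\infty$. Summing over $i$,
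$$m_r(N)\ge\frac{1-o(1)}{1+2/r}\,N(N/P_r)^{2/r}.$$
These give the stated bounds, once the limit is known to exist.

Let $\omega=\liminf m_r(N)/N^{1+2/r}$, and fix $\eta>0$. For arbitrarily large $N$ there is a packing of total weight at most $(\omega+\eta)N^{1+2/r}$. Add $\eta N^{2/r}$ to each weight. Then (2) holds automatically at distances of at least $\gamma=\eta^{-1/2}N^{-1/r}$. Arrange $j^r$ copies with period $1+\gamma$, and shrink by the factor $j(1+\gamma)$. This gives
$$m_r(j^rN)\le(1+\gamma)^2(\omega+2\eta)(j^rN)^{1+2/r}.$$
Since $m_r$ is nondecreasing, the limit superior is at most $(1+\gamma)^2(\omega+2\eta)$. Letting $N\to\infty$ and then $\eta\to0$ proves existence.

Finally, (2) implies
$$w_i+w_j\ge2/\|q_i-q_j\|^2 .$$
For $r=1$, sum this over consecutive points. Jensen's inequality gives $\sum w_i\ge(N-1)^3$, so $W_1\le1$. For $r=2$, sum it over the $k=N/2-O(1)$ pairs of Corollary 1, for any $v>1$. The Cauchy–Schwarz inequality gives $\sum w_i\ge2\sqrt3\,k^2/v$, so $W_2\le2/\sqrt3$. ∎

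## 7 Proofs of the lemmas

*Proof of Lemma 1.* Fix a small $\eta>0$. Divide $M$ into finitely many pieces with null boundaries, each inside a neighborhood on which projection to a tangent space is $(1+\eta)$-bi-Lipschitz. Use grids of a common small side $s$ in these tangent spaces.

For (a), outer approximation splits $A$ into $J$ sets, each projecting into one grid cube, with $Js^r\le\mathrm{vol}(A)+\eta$. Dilate each projection by $1+\eta$, so that it does not decrease distances. Place the resulting cubes in the middle of distinct cells of a grid of side $(1+2\eta)s$. They are at least $\eta s$ apart, and they fit in a cube of side $\lceil J^{1/r}\rceil(1+2\eta)s$. Its volume is less than $v$ for small $\eta$ and $s$.

For (b), inner approximation gives $J$ grid cubes whose lifts lie in $O$ and have disjoint interiors, with $Js^r\ge(1+\eta)^{-r}\mathrm{vol}(O)-\eta$. Cut a cube of side $\lfloor J^{1/r}\rfloor(1-\eta)s$ into subcubes of side $(1-\eta)s$. Translate each into the middle of its own grid cube and lift it to $M$. Lifting does not decrease distances, and the images have disjoint compact closures in $O$. The large cube has volume greater than $v$ for small $\eta$ and $s$. ∎

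*Proof of Lemma 2.* Part (a) holds because $M$ is covered by $L$ balls of radius $O(L^{-1/r})$.

For (b), let $y$ be a nearest point of $M$ to $\bar x_S$. Put $z=\bar x_S-y$ and $\sigma^2=\mathrm{cost}(S)/|S|$, so that $\|z\|\le\sigma$. In a chart on a ball or half-ball, minimality of $y$ and Taylor's theorem give
$$z^T(x-y)\le C\|z\|\,\|x-y\|^2$$
for $x\in M$ near $y$. By compactness, this holds for all $x\in M$ with a uniform constant. Averaging over $S$ yields $\|z\|\le C(\sigma^2+\|z\|^2)\le2C\sigma^2$.

For (c), we follow [6]. By (a), we may assume that $L$ is large, and clearly that $L<n$. In an optimal partition into $L+1$ parts, at least half of the parts $S_i$ have size at most $4n/L$ and cost at most $4\,\mathrm{OPT}_{L+1}/L$. In each of these, choose $y_i$ with $\|y_i-\bar x_{S_i}\|^2\le\mathrm{cost}(S_i)/|S_i|$. Two of the chosen points are within $O(L^{-1/r})$ of each other. By (3), merging their parts increases the cost by at most
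$$3\big(\mathrm{cost}(S_i)+\mathrm{cost}(S_j)+|S_i|\,\|y_i-y_j\|^2\big)=O(nL^{-1-2/r}).\qquad∎$$

*Proof of Lemma 3.* Translate so that $\bar x_S=0$, and let $m=|S|\ge2$. Split $S$ into its part $S_1$ on one manifold and the remainder $S_2$, both nonempty. Let $G_0\le G$ be the saving from this split. By (3),
$$\|x\|^2=(1-1/m)\,G_x,\qquad -\bar x_{S_1}^T\bar x_{S_2}=G_0/m .$$
Draw $a$ and $b$ independently and uniformly from $S_1$ and $S_2$. Then
$$\mathbb E\|a-b\|^2=\Big(1-\frac1m\Big)\mathbb E(G_a+G_b)+\frac1m\,2G_0\le\frac12\,\mathbb E(G_a+G_b)+G,$$
because $G_a+G_b\le2G$ and $1-1/m\ge1/2$. Some outcome therefore satisfies (4). ∎

*Proof of Lemma 4.* By the pairwise formula for the cost, if the image of a cluster under a $t$-expanding map has diameter less than $t$, then the cluster costs no more than its image. In (a) and (b), we make the points outside $A$ singletons. Lemma 1(a) sends the other points into a fixed cube of volume less than $v$. It suffices to find partitions there whose parts have diameter less than $t$.

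(a) We use the standard random-shift argument, after rescaling to the unit cube. Fix $m$ centers whose mean squared error for the uniform distribution is at most $(Z_r+\eta)m^{-2/r}$. Put a scaled copy of them in each cell of a uniformly shifted grid of side $1/j$. Assign each point to a nearest center of its own cell's copy. This uses at most $m(j+1)^r$ parts, each of diameter at most $\sqrt r/j$. The expected cost is at most $n(Z_r+\eta)(mj^r)^{-2/r}$. Take $j$ as large as the $L-o(L)$ available parts allow, and then let $\eta\to0$.

(b) If $k=o(n)$, remove a closest pair $k$ times. At each step $n-o(n)$ points remain, so each pair has length at most $(1+o(1))(P_rv/n)^{1/r}$.

If $r=2$ and $\limsup k/n<1/2$, add boundary points and apply Theorem 3, in the form of Corollary 1. Only $O(1)$ of the resulting pairs have length $t$ or more. Hence the $k$ shortest pairs have length less than $t$, and their total squared length is at most
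$$(1+o(1))\,\frac{2k}n\cdot\frac v{\sqrt3}=(1+o(1))\,\frac{kP_2v}n .$$
In either case, use these pairs as clusters and leave the other points as singletons. A pair costs half its squared length.

(c) Let $\Psi$ be the map of Lemma 1(b). For the reverse of (a), take the image of the $j^r$ cell midpoints of a regular grid in the cube, where $j=\lfloor n^{1/r}\rfloor$. Pad with repetitions to reach $n$ points.

Given any $L$ centers, add a fixed $t/3$-net of $M$. This does not increase the cost, and all clusters now have diameter less than $t$. Pulling back by $\Psi$ gives a partition of the grid into $L+O(1)$ parts, with no larger cost. The grid can be coupled to the uniform distribution on the cube with displacement $O(n^{-1/r})=o(L^{-1/r})$. The triangle inequality in $L^2$ and the definition of $Z_r$ now give the claim.

For the reverse of (b), take the image of a best $n$-point packing in the cube. Its points are at least $s_n=(1-o(1))(P_rv/n)^{1/r}$ apart. A cluster of $m$ such points costs at least $(m-1)s_n^2/2$. Summing over clusters gives $\mathrm{OPT}_{n-k}\ge ks_n^2/2$. ∎
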